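\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{On the Dimension Needed by Johnson-Lindenstrauss and Terminal Embeddings of a Given Finite Set or Submanifold of $\R^N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\M$ be a finite subset or a closed $C^2$ submanifold of $\R^N$. Suppose that, inside every ball of radius $r$ centered on it, $\M$ stays within $\beta r$ of some $k$-plane. We construct nonlinear maps that preserve all distances within $\M$ up to relative error $\epsilon$ in dimension $\tilde O(k(1+\beta^2/\epsilon)^2)$, and all distances between $\M$ and $\R^N$ in dimension $\tilde O(k(1+\beta/\epsilon)^2)$. For a finite set, $\tilde O$ hides a factor polylogarithmic in its size, its aspect ratio and $1/\epsilon$. For a manifold it hides an analogous factor that is also polynomial in the intrinsic dimension. Together with a converse, this determines both optimal dimensions for every such $\M$ up to a square and these factors. For finite sets it also gives a randomized polynomial-time algorithm that uses $\tilde O(\mathrm{OPT}^2)$ coordinates. The square in the characterization is necessary for ordinary embeddings. For terminal embeddings we show that the exponent cannot be below $3/2$.
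\end{abstract}

\section{Introduction}

The Johnson-Lindenstrauss (JL) lemma \cite{JL} provides, for each $n$-point set $\M\subset\R^N$ and $\epsilon\in(0,1)$, a linear map $f$ into $\R^{O(\epsilon^{-2}\log n)}$ with
\begin{equation}\label{eq:emb}
\left|\,\|f(x)-f(y)\|^2-\|x-y\|^2\right|\le\epsilon\|x-y\|^2
\end{equation}
for all $x,y\in\M$. A {\bf terminal embedding} \cite{EFN} is required to satisfy \eqref{eq:emb} for all $x\in\M$ and all $y\in\R^N$. Building on \cite{MMMR}, Narayanan and Nelson \cite{NN} obtained terminal embeddings of the same dimension as outer extensions of linear maps. Iwen and Roach \cite{IR} carried this over to infinite sets, and to submanifolds in particular, with the squared Gaussian width of the unit secants in place of $\log n$.

For the worst finite sets, the dimension needed in the JL lemma is known \cite{LN,AK,Jain}. A data set or a manifold model, however, is one particular set, and much less is known about the dimension that a given set needs. The lower bounds of \cite{IST} apply to every set, but they stay bounded as $\epsilon\to0$, while the upper bounds above grow like $\epsilon^{-2}$. The question of the best dimension for a given set and accuracy is raised in \cite{BDN,BCHI}.

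In this paper we answer it, up to a square and logarithmic factors, for both kinds of embedding and for all finite sets and closed submanifolds. The answer depends only on how well $\M$ can be fitted by planes, one ball at a time.

Several earlier works are close to ours. B{\l}asiok and Tsourakakis \cite{BT} keep one global subspace and apply a random projection to its complement. Verma \cite{Verma} corrects a random projection of a manifold by Nash's method \cite{Nash}, and so preserves \emph{geodesic} distances in a dimension independent of $\epsilon$. We also correct a random projection, but we must preserve chords of every length. The Reifenberg-type theorems of David and Toro \cite{DT} parametrize sets that are close to planes, provided that the planes of neighboring balls are close to each other. We assume no relation between the planes. The nonlinear embeddings of \cite{GK} preserve a snowflake of the metric. Finally, the multiscale fitting of planes that we use resembles that of \cite{ACM}.

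\subsection{High-Accuracy Compression of Locally Flat Data}

We measure flatness by a uniform version of the $\beta$-numbers of Jones \cite{Jones}. A {\bf $k$-plane} is an affine subspace of dimension at most $k$, and $B(x,r)$ is a closed ball.

\begin{Definition}
For a compact set $\M\subset\R^N$ let
$$\beta_k(\M):=\sup_{x\in\M,\ r>0}\ \min_{\Pi}\ \max_{y\in\M\cap B(x,r)}\frac{\dist(y,\Pi)}{r},$$
where $\Pi$ ranges over the $k$-planes through $x$. For $s\in\{1,2\}$ the {\bf local dimension} of $\M$ is
$$\kappa_s(\M,\epsilon):=\min\left\{k\ge1~\big|~\beta_k(\M)^s\le\epsilon\sqrt k\right\}.$$
We write $m_1(\M,\epsilon)$ for the least $m\geq 1$ such that $\M$ has a terminal embedding into $\R^m$. We write $m_2(\M,\epsilon)$ for the least $m\geq 1$ such that some $f:\M\to\R^m$, linear or not, satisfies \eqref{eq:emb} on $\M$.
\end{Definition}

Linear maps cannot always exploit flatness. Let $v_1,v_2,\dots$ list the vectors $e_i$ and $(e_i+e_{i'})/\sqrt2$ with distinct indices $1\le i,i'\le\lceil\epsilon^{-2}\rceil$. Let $\M$ consist of the points $je_0$ and $je_0+\epsilon v_j$, where $e_0$ is a further basis vector. If a matrix $\Phi$ satisfies \eqref{eq:emb} on $\M$, then the Gram matrix of the $\Phi e_i$ is entrywise within $2\epsilon$ of the identity. Hence $\Phi$ has rank $\Omega(\epsilon^{-2})$ \cite{Alon}, and every outer extension of a linear map needs that many coordinates. On the other hand $\beta_1(\M)\le2\epsilon$, so Theorem~\ref{thm:main} below gives a terminal embedding with $\log^{O(1)}(1/\epsilon)$ coordinates.

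\subsection{The Main Results and a Brief Outline of Their Proofs}

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

\begin{Theorem}[The Main Result]\label{thm:main}
Fix $\epsilon\in(0,1)$, and let $\M\subset\R^N$ have diameter $D>0$. Suppose that either
\begin{enumerate}
\item $\M$ has $n$ points and minimum distance $D/\Delta$, in which case set $L:=\ln(8n\Delta/\epsilon)$, or
\item $\M$ is a compact $C^2$ submanifold without boundary, of dimension $d\ge1$, volume $V_\M$ and reach at least $\tau\in(0,D]$, in which case set
$$L:=\ln\Big(2+\frac{V_\M}{\omega_d\tau^d}\Big)+d\ln\frac{8D}{\epsilon\tau}.$$
Here $\omega_d$ is the volume of the unit ball of $\R^d$.
\end{enumerate}
Then, for $s\in\{1,2\}$ and every $k\ge1$,
\begin{equation}\label{eq:tradeoff}
m_s(\M,\epsilon)\le L^C\,k\left(1+\frac{\beta_k(\M)^s}{\epsilon}\right)^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:char}
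\tfrac1{144}\,\kappa_s(\M,\epsilon)\ \le\ m_s(\M,\epsilon)\ \le\ L^C\,\kappa_s(\M,\epsilon)^2 .
\end{equation}
\end{Theorem}

\begin{proof}See Section~\ref{sec:main}.\end{proof}

We have not optimized the power of $L$. Some power is needed, since $\kappa_s\le\lceil\epsilon^{-2}\rceil$ always holds, while a regular simplex needs $\Omega(\log n)$ coordinates at $\epsilon=1/2$. Because of this factor, the theorem improves on the JL lemma only when $\epsilon$ is smaller than an inverse power of $L$.

The next result shows that, for $s=2$, neither \eqref{eq:tradeoff} nor the square in \eqref{eq:char} can be improved by more than logarithmic factors. For $s=1$ it shows that the best exponent in \eqref{eq:char} lies in $[3/2,2]$. We do not determine that exponent.

\begin{Theorem}\label{thm:sharp}
For every large even $k$ and every $\gamma\in[k^{-1},k^{-1/10}]$ there are finite sets $\M_1,\M_2$, each with $\beta_{3k}\le2/k$ and $\ln(n\Delta)\le C\ln^2k$, such that
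$$m_2(\M_2,\gamma/k^2)\ge\frac{c\,k}{\gamma^2\ln^6k}\qquad\text{and}\qquad m_1(\M_1,\gamma/k)\ge\frac{c\,k}{\gamma}.$$
For $\gamma=k^{-1/2}$ these bounds are $ck^2/\ln^6k$ and $ck^{3/2}$, while $\kappa_s(\M_s,\gamma/k^s)\le16k$.
\end{Theorem}

\begin{proof}See Section~\ref{sec:sharp}.\end{proof}

\begin{Theorem}\label{thm:alg}
Given a finite $\M\subset\R^N$, $\epsilon\in(0,1)$ and $s\in\{1,2\}$, a randomized algorithm finds an embedding of the corresponding kind into dimension $L^Cm_s(\M,\epsilon)^2$, with probability at least $1/2$. It uses $\mathrm{poly}(n,N,L)$ operations on real numbers. When $s=1$, each point outside $\M$ is mapped by solving one convex program.

In addition, suppose that an arbitrary $n$-point metric space of aspect ratio $\Delta$ embeds into $\R^k$ with relative error $\epsilon\le1/4$ in the squared distances. Then an embedding into dimension $L^Ck^2$ with error $2\epsilon$ can be found in randomized polynomial time.
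\end{Theorem}

\begin{proof}See Section~\ref{sec:alg}.\end{proof}

The construction starts from a Gaussian projection that has been shrunk slightly. What this projection misses of the squared norm is a quadratic form. The form is in general indefinite, but it is positive on the span of the planes that fit $\M$ near any two points. We show that such a form can be realized on $\M$ by a nonlinear map with few coordinates, with an error of second order in $\beta$. Appending this map to the projection gives the embedding of $\M$, which we then extend to $\R^N$.

Section~\ref{sec:prelim} collects the results that we quote. Section~\ref{sec:construct} contains the construction, and Sections~\ref{sec:main}--\ref{sec:alg} prove the three theorems.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The {\bf covering number} $\mathcal N(\M,r)$ is the least number of balls of radius $r$ centered on $\M$ that cover $\M$. The {\bf Gaussian width} of $T$ is $w(T):=\E\sup_{v\in T}\langle\xi,v\rangle$, where $\xi$ is standard normal. The width does not change on passing to the convex hull. A union of $M$ unit spheres of subspaces of dimension at most $d$ has width at most $C\sqrt{d+\ln M}$.

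\begin{Theorem}[{\cite[Theorem 9.1.1]{Ver}}]\label{thm:dev}
Let $T=-T\subset\R^N$ be bounded, and let $\Phi\in\R^{m\times N}$ have independent normal entries of mean $0$ and variance $1/m$. Then $\E\sup_{v\in T}\big|\|\Phi v\|-\|v\|\big|\le Cw(T)/\sqrt m$.
\end{Theorem}

\begin{Theorem}[Matrix Chernoff bound \cite{Tropp}]\label{thm:chernoff}
Let $\Sigma$ be a sum of independent positive semidefinite $M\times M$ matrices, each of norm at most $\rho$, and let $\mu=\|\E\Sigma\|$. Then $\mathbb P(\|\Sigma\|\ge t)\le M(e\mu/t)^{t/\rho}$ for $t\ge\mu$. By integration, $(\E\|\Sigma\|^\ell)^{1/\ell}\le C(\mu+\rho\ell)$ whenever $\ell\ge\max\{1,\ln M\}$.
\end{Theorem}

The {\bf reach} of $\M$ is the supremum of those $t$ for which every point at distance less than $t$ from $\M$ has a unique nearest point in $\M$. Let $\M$ be a manifold as in Theorem~\ref{thm:main}, and let $P_x$ be the orthogonal projection onto its tangent space at $x$. For $x,y\in\M$ and $0<r\le\tau$,
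\begin{equation}\label{eq:reach}
\|(I-P_x)(y-x)\|\le\frac{\|y-x\|^2}{2\tau},\qquad \|P_x-P_y\|\le\frac{\|x-y\|}{\tau},\qquad \mathcal N(\M,r)\le\frac{V_\M}{\omega_d(r/4)^d}.
\end{equation}
The first bound is from \cite{Fed} and the second from \cite{BLW}. The third follows by packing from the volume estimate of \cite[Lemma 5.3]{NSW}.

\section{The Main Embedding Result and Its Proof}\label{sec:construct}

We first treat sets that are exactly flat below some scale.

\begin{Theorem}\label{thm:tech}
Let $p,k\ge1$ be integers and $\beta,r_0\in[2^{-p},1]$. Let $\M\subset\R^N$ be compact with diameter at most $1$. Suppose that
\begin{enumerate}
\item $\beta_k(\M)\le\beta$,
\item $\M\cap B(x,r_0)$ lies in a $k$-plane for every $x\in\M$, and
\item $\mathcal N\big(\M,\beta r_0/(11p)^4\big)<2^p$.
\end{enumerate}
Then $m_s(\M,\epsilon)\le(2p)^Ck(1+\beta^s/\epsilon)^2$ for $s\in\{1,2\}$ and $\epsilon\in(0,1)$.
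\end{Theorem}

\begin{proof}See Section~\ref{sec:techproof}.\end{proof}

\subsection{Patches, Planes, and Local Subspaces}

Put $\lambda:=20p^2$. The first lemma is the usual ball-growing decomposition (see, e.g., \cite{LS}).

\begin{Lemma}\label{lem:patch}
Let $R>0$ and $\sigma:=R/(14p)$, and suppose that $\mathcal N(\M,\sigma)<2^p$. Then there are fewer than $2^p$ functions $\psi_U\ge0$ on $\M$, indexed by their {\bf patches} $U=\{\psi_U>0\}$, such that
\begin{enumerate}
\item $\sum_U\psi_U^2=1$, and $x\mapsto(\psi_U(x))_U$ is $(\lambda/R)$-Lipschitz,
\item every patch has diameter at most $R$, and
\item the patches can be given $p$ colors so that points of distinct patches of one color are more than $\sigma$ apart.
\end{enumerate}
\end{Lemma}

\begin{proof}
We color a $\sigma$-cover with fewer than $2^p$ points in $p$ rounds. At the start of a round let $Y$ be the set of uncolored points. While $Y$ is nonempty, pick $x\in Y$ and the least $i\ge0$ with
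$$|Y\cap B(x,5\sigma(i+1))|\le2\,|Y\cap B(x,5\sigma i)|.$$
Then $i<p$. Make $Y\cap B(x,5\sigma i)$ a cluster of the current color, and delete the larger ball from $Y$. Each round colors at least half of the uncolored points, and its clusters are more than $5\sigma$ apart.

To each cluster $A$ attach the function $(2-\dist(\cdot,A)/\sigma)_+$. Properties 2 and 3 follow. At most $p$ of these functions are nonzero at any point, so together they form a $(\sqrt{2p}/\sigma)$-Lipschitz vector. This vector has norm at least $1$. Dividing it by its norm therefore does not increase the Lipschitz constant, and Property 1 follows.
\end{proof}

We will use the following product rule. Let the weights $\psi_U$ satisfy $\sum\psi_U^2\le1$ and form a $\Lambda$-Lipschitz vector. Let each $Y_U$ be a $b$-Lipschitz map from $\{\psi_U>0\}$ to a Hilbert space, with norm at most $a$. Then
\begin{equation}\label{eq:product}
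x\mapsto(\psi_U(x)Y_U(x))_U\quad\text{is $(b+a\Lambda)$-Lipschitz.}
\end{equation}
Indeed, if $x,y\in U$, the $U$-th difference is $\psi_U(x)(Y_U(x)-Y_U(y))+(\psi_U(x)-\psi_U(y))Y_U(y)$. Otherwise its norm is at most $a|\psi_U(x)-\psi_U(y)|$.

For the rest of this section assume the hypotheses of Theorem~\ref{thm:tech}. Set
$$\theta:=\frac1{400p^3},\qquad R_j:=\theta^j,\qquad \sigma_j:=\frac{R_j}{14p},$$
and let $J$ be the least integer with $R_J\le\beta r_0/2$. Then $J\le3p$, $6\lambda\theta J\le1$, and $\sigma_J\ge\beta r_0/(11p)^4$. For $1\le j\le J$, Lemma~\ref{lem:patch} with $R=R_j$ gives the patches of {\bf level} $j$. Level $0$ has the single patch $\M$, with weight $1$. We write $\psi^j$ for the vector of weights of level $j$.

For each patch $U$ of level $j$ fix $x_U\in U$. Fix also a $k$-plane $\Pi_U$ within $2\beta R_j$ of every point of $\M\cap B(x_U,2R_j)$. If $2R_j\le r_0$, choose $\Pi_U$ to contain this set.

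The {\bf parents} of $U$ are the patches of level $j-1$ that meet $U$. They have distinct colors, because $R_j<\sigma_{j-1}$. The {\bf ancestors} of $U$ are $U$ itself, its parents, their parents, and so on. If $W$ is an ancestor of level $i$, every point of $U$ is within $R_{i+1}+\dots+R_j\le2R_{i+1}$ of $W$. In particular $U\subset B(x_W,2R_i)$. Let $V_U$ be the linear span of the planes of all ancestors of $U$.

For $z\in\M$, let $V_z$ be the linear span of the planes $\Pi_W$, over all levels $i$ and all patches $W$ of level $i$ with $\dist(z,W)\le2R_{i+1}$. Then $V_U\subset V_z$ whenever $z\in U$. Also $z\in V_z$, since the planes of level $J$ contain their patches. As $4R_{i+1}<\sigma_i$, each level contributes at most one patch of each color. Hence
\begin{equation}\label{eq:count}
\dim V_z\le p(J+1)(k+1),\qquad \#\{V_z~|~z\in\M\}\le2^{p^2(J+1)} .
\end{equation}
Finally,
\begin{equation}\label{eq:secant}
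\dist(x-z,V_z)\le4\theta^{-1}\beta\|x-z\|\qquad\text{for all }x,z\in\M .
\end{equation}
To see this, take the largest $j\le J$ with $\|x-z\|\le R_j$, and a patch $U\ni z$ of level $j$. Both points are within $2\beta R_j$ of $\Pi_U$, which gives \eqref{eq:secant} if $j<J$. If $j=J$, both lie in $\Pi_U$.

\subsection{Realizing a Locally Positive Quadratic Form}

The following lemma is the main step. From here on $K:=Cp^6$, with $C$ large enough that also $K\ge4/\theta$.

\begin{Lemma}\label{lem:form}
Let $q$ be a quadratic form on $\R^N$ such that $\frac12\|v\|^2\le q(v)\le2\|v\|^2$ on $V_x+V_y$ for all $x,y\in\M$. Then there is a map $g:\M\to\R^{(J+1)p^2(k+1)}$ with
$$\left|\,\|g(x)-g(y)\|^2-q(x-y)\right|\le K^2\beta^2\|x-y\|^2\qquad\text{for all }x,y\in\M .$$
\end{Lemma}

\begin{proof}
We will work in direct sums of copies of $\R^N$, each carrying the direct sum of copies of $q$. Orthogonality and $\langle\cdot,\cdot\rangle_q$ refer to this form. In every estimate below, all components of all vectors lie in a single space $V_x+V_y$. There the form is the square of a Hilbert norm, which we denote by $|\cdot|$.

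\medskip\noindent{\it Step 1: Residual maps.} For each patch $U$ we define a direct sum $H_U$, and linear maps $Z_U(z):\R^N\to H_U$ for $z\in U$. To start, give the patch of level $0$ one formal parent of level $-1$, with weight $1$, space $\R^N$ and all maps equal to the identity. This formal parent has no plane and does not count as an ancestor.

For each parent $W$ of $U$ fix $z_{U,W}\in U\cap W$, and let
$$F_{U,W}:=Z_W(z_{U,W})\big(\operatorname{span}\Pi_U\big)\subset H_W .$$
This subspace has dimension at most $k+1$. Let $P_{U,W}$ be the orthogonal projection onto it, and put
\begin{equation}\label{eq:Z}
H_U:=\bigoplus_WH_W,\qquad Z_U(z):=\Big(\psi_W(z)\,(I-P_{U,W})\,Z_W(z)\Big)_W .
\end{equation}
Here $W$ runs over the parents of $U$, and a term is zero when its weight is zero.

By induction, the components of $Z_U(z)v$ lie in $V_U+\R v$, and the components of vectors in $F_{U,W}$ lie in $V_U$. The form is therefore positive definite on $F_{U,W}$, so $P_{U,W}$ is well defined. Since $\sum_W\psi_W^2\le1$, induction also gives
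\begin{equation}\label{eq:contract}
|Z_U(z)v|\le|v|\le\sqrt2\,\|v\|\qquad\text{for }v\in V_U+V_y,\ y\in\M .
\end{equation}

\medskip\noindent{\it Step 2: The residuals are small.} Call a point $x\in\bigcup_yV_y$ {\bf admissible} for $U$ if $\dist(x,\Pi_W)\le3\beta R_i$ for every ancestor $W$ of $U$, where $i$ is the level of $W$. All points of $U$ are admissible for $U$. We claim that if $U$ has level $j$ and $x$ is admissible for $U$, then for all $z,z'\in U$
\begin{equation}\label{eq:claim}
|Z_U(z)x|\le6\beta R_j,\qquad |Z_U(z)x-Z_U(z')x|\le6\lambda\theta j\beta\|z-z'\|\le\beta\|z-z'\| .
\end{equation}

We use induction on $j$. Let $x'$ be the point of $\Pi_U$ nearest to $x$. For a parent $W$ and $z\in U\cap W$ put $Y_W(z):=(I-P_{U,W})Z_W(z)x$. Since $Z_W(z_{U,W})x'\in F_{U,W}$,
$$Y_W(z)=(I-P_{U,W})\Big[\big(Z_W(z)-Z_W(z_{U,W})\big)x+Z_W(z_{U,W})(x-x')\Big].$$
The first term in the bracket vanishes if $j=0$. Otherwise $x$ is admissible for $W$, and this term has norm at most $\beta R_j$ by induction. The second term has norm at most $3\sqrt2\,\beta R_j$ by \eqref{eq:contract}. Thus $|Y_W(z)|\le6\beta R_j$, which gives the first bound in \eqref{eq:claim}.

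The second bound is trivial for $j=0$. For $j\ge1$, each $Y_W$ is Lipschitz with constant $6\lambda\theta(j-1)\beta$ by induction. The product rule \eqref{eq:product} adds $6\beta R_j\cdot\lambda/R_{j-1}=6\lambda\theta\beta$ to this constant. The claim follows.

Now define
$$\zeta_U(x):=Z_U(x)x\quad(x\in U),\qquad \rho_j(x):=\big(\psi_U(x)\zeta_U(x)\big)_{U\text{ of level }j}.$$
Then $\rho_{-1}(x)=x$, and $|\rho_j(x)|\le6\beta R_j$ for $j\ge0$.

\medskip\noindent{\it Step 3: The last residual has a small Lipschitz constant.} Let $U$ have level $J$ and let $x\ne y$ lie in $U$. The point $x^*:=x+R_J(y-x)/\|y-x\|$ lies in $\Pi_U$, and it is admissible for $U$. Indeed, if an ancestor has $2R_i\le r_0$, its plane contains $x$ and $y$, and hence $x^*$. For the other ancestors, $\|x^*-x\|=R_J\le\beta R_i$.

The first bound in \eqref{eq:claim}, applied to $x$ and $x^*$, gives $|Z_U(x)(y-x)|\le12\beta\|y-x\|$. Together with the second bound, this shows that $\zeta_U$ is $13\beta$-Lipschitz. By \eqref{eq:product},
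\begin{equation}\label{eq:last}
|\rho_J(x)-\rho_J(y)|\le(13+6\lambda)\beta\|x-y\|\qquad\text{for all }x,y\in\M .
\end{equation}

\medskip\noindent{\it Step 4: Telescoping.} For $0\le j\le J$ let
$$\hat g_j(x):=\big(\psi_U(x)\psi_W(x)P_{U,W}\zeta_W(x)\big)_{U,W},$$
where $U$ has level $j$ and $W$ is a parent of $U$. By \eqref{eq:Z}, $\hat g_j(x)+\rho_j(x)$ is $\psi^j(x)\otimes\rho_{j-1}(x)$ with its identically zero entries omitted. The two summands take their values in fixed, mutually orthogonal subspaces. Since $\|\psi^j\|=1$, expanding the square gives
\begin{align}
|\hat g_j(x)-\hat g_j(y)|^2+|\rho_j(x)-\rho_j(y)|^2&=|\rho_{j-1}(x)-\rho_{j-1}(y)|^2\nonumber\\
&\quad+\|\psi^j(x)-\psi^j(y)\|^2\,\langle\rho_{j-1}(x),\rho_{j-1}(y)\rangle_q .\label{eq:ims}
\end{align}
This is a two-point form of the IMS localization formula \cite{Simon}. The last term vanishes for $j=0$. For $j\ge1$ its absolute value is at most $36(\lambda/\theta)^2\beta^2\|x-y\|^2$. Summing \eqref{eq:ims} over $j$ and using \eqref{eq:last}, we obtain
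\begin{equation}\label{eq:unfolded}
\Big|\sum_{j=0}^J|\hat g_j(x)-\hat g_j(y)|^2-q(x-y)\Big|\le Cp^{11}\beta^2\|x-y\|^2 .
\end{equation}

\medskip\noindent{\it Step 5: Sharing coordinates.} Embed each $F_{U,W}$ linearly and isometrically into $\R^{k+1}$. Define $g_j(x)\in(\R^{k+1})^{p\times p}$ by adding the $(U,W)$ entry of $\hat g_j(x)$ to the slot given by the colors of $U$ and $W$. At a given $x$ each slot receives at most one nonzero entry, so $\|g_j(x)\|=|\hat g_j(x)|$.

If $j=0$ or $\|x-y\|\le\sigma_j$, then at most one pair $(U,W)$ per slot is active at $x$ or at $y$. In that case $\|g_j(x)-g_j(y)\|=|\hat g_j(x)-\hat g_j(y)|$. Otherwise we use $|\hat g_j|\le|\rho_{j-1}|$, which shows that both quantities are at most
$$12\beta R_{j-1}\le168\,p\,\theta^{-1}\beta\|x-y\| .$$
Hence \eqref{eq:unfolded} remains true, with a larger $C$, when each $\hat g_j$ is replaced by $g_j$. Take $g:=(g_0,\dots,g_J)$.
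\end{proof}

\subsection{Correcting a Gaussian Projection and Extending It to $\R^N$}

Let $S$ be the union of the unit spheres of the spaces $V_x+V_y$. By \eqref{eq:count}, $w(S)^2\le Cp^3k$. Fix $\eta\in(0,1/2]$. By Theorem~\ref{thm:dev} and Markov's inequality, a Gaussian matrix $\Phi$ with $\lceil Cp^3k/\eta^2\rceil$ rows satisfies
\begin{equation}\label{eq:hull}
\big|\|\Phi v\|-\|v\|\big|\le\eta/6\qquad\text{for all }v\in\conv S
\end{equation}
with probability at least $1/2$. This is the convex hull distortion property of \cite{NN,IR}. Fix such a $\Phi$. Then $\big|\|\Phi v\|^2-1\big|\le\eta/2$ on $S$, so the form
$$q(v):=\eta^{-1}\left(\|v\|^2-(1-\eta)\|\Phi v\|^2\right)$$
satisfies the hypothesis of Lemma~\ref{lem:form}. With the map $g$ from that lemma, define
$$f(x):=\big(\sqrt{1-\eta}\,\Phi x,\ \sqrt\eta\,g(x)\big).$$
For all $x,y\in\M$ we then have
\begin{equation}\label{eq:pairs}
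\left|\,\|f(x)-f(y)\|^2-\|x-y\|^2\right|\le\eta K^2\beta^2\|x-y\|^2 .
\end{equation}

The one-point extension theorem of \cite{MMMR} would now give a terminal embedding with error of order $\sqrt\eta\,K\beta$. We follow the minimax argument of \cite{MMMR,NN}, and use \eqref{eq:hull} a second time to replace $\sqrt\eta$ by $\eta$.

\begin{Lemma}\label{lem:ext}
The map $x\mapsto(f(x),0)$ extends to a terminal embedding of $\M$ with error at most $34\eta K^2\beta$.
\end{Lemma}

\begin{proof}
Fix $y\notin\M$ and a nearest point $z\in\M$. Put $r:=\|y-z\|$, $u:=(y-z)/r$ and $t_x:=r/(r^2+\|x-z\|^2)$. Let $\Gamma$ be the convex hull of the compact set
$$\left\{\pm t_x\big(x-z,\ f(x)-f(z)\big)~\big|~x\in\M\right\}.$$
We claim that
\begin{equation}\label{eq:onesided}
\|v\|-\|w\|\le3\eta K\beta\qquad\text{for all }(v,w)\in\Gamma .
\end{equation}

By \eqref{eq:pairs} and polarization, $\langle f(x)-f(z),f(x')-f(z)\rangle$ differs from $\langle x-z,x'-z\rangle$ by at most $\frac32\eta K^2\beta^2(\|x-z\|^2+\|x'-z\|^2)$. Since $t_xt_{x'}\|x-z\|^2\le1$, it follows that $\big|\|w\|^2-\|v\|^2\big|\le3\eta K^2\beta^2$ on $\Gamma$. This proves \eqref{eq:onesided} when $\|v\|\ge K\beta$.

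Suppose instead that $\|v\|<K\beta$. The component of $t_x(x-z)$ orthogonal to $V_z$ lies in $V_x+V_z$, and by \eqref{eq:secant} it has norm at most $K\beta$. So the component of $v$ orthogonal to $V_z$ lies in $K\beta\conv S$. The component of $v$ in $V_z$ lies there too, as its norm is at most $\|v\|$. Thus $v\in2K\beta\conv S$, and \eqref{eq:hull} gives
$$\|w\|\ge(1-\eta)\|\Phi v\|\ge(1-\eta)\left(\|v\|-\eta K\beta/3\right)\ge\|v\|-2\eta K\beta .$$
This completes the proof of \eqref{eq:onesided}.

By the minimax theorem,
$$\min_{\|u'\|\le1}\ \max_{(v,w)\in\Gamma}\big(\langle u,v\rangle-\langle u',w\rangle\big)=\max_{(v,w)\in\Gamma}\big(\langle u,v\rangle-\|w\|\big)\le3\eta K\beta .$$
Since $\Gamma=-\Gamma$, a minimizer $u'$ satisfies
\begin{equation}\label{eq:query}
r\,\big|\langle u,x-z\rangle-\langle u',f(x)-f(z)\rangle\big|\le3\eta K\beta\,(r^2+\|x-z\|^2)\qquad\text{for all }x\in\M .
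\end{equation}
Send $y$ to $\big(f(z)+ru',\ r\sqrt{1-\|u'\|^2}\big)$. The squared distance from this point to $(f(x),0)$ is
$$r^2+\|f(x)-f(z)\|^2-2r\langle u',f(x)-f(z)\rangle ,$$
while $\|x-y\|^2=r^2+\|x-z\|^2-2r\langle u,x-z\rangle$. We have $r\le\|x-y\|$ and $\|x-z\|\le2\|x-y\|$. By \eqref{eq:pairs} and \eqref{eq:query}, the two expressions therefore differ by at most $(4\eta K^2\beta^2+30\eta K\beta)\|x-y\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tech}}\label{sec:techproof}

Take $\eta:=\min\{1/2,\ \epsilon/(34K^2\beta^s)\}$. For $s=2$ use \eqref{eq:pairs}, and for $s=1$ use Lemma~\ref{lem:ext}. The number of coordinates is at most $Cp^3k/\eta^2\le(2p)^Ck(1+\beta^s/\epsilon)^2$. \qed

\section{The Proof of Theorem~\ref{thm:main}}\label{sec:main}

\subsection{The Upper Bounds}

If $\M$ is finite, scale it so that $D=1$. Theorem~\ref{thm:tech} with $p=\lceil2L\rceil$, $r_0=1/(2\Delta)$ and $\beta=\max\{\beta_k(\M),\epsilon\}$ gives \eqref{eq:tradeoff}.

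If $\M$ is a manifold, scale it so that $D=1/2$, and let $p=\lceil C_0L^2\rceil$ for a large absolute constant $C_0$. For any fixed $c>0$, the last bound in \eqref{eq:reach} gives
\begin{equation}\label{eq:net}
\mathcal N(\M,c\,\epsilon^2\tau p^{-7})<2^p
\end{equation}
once $C_0$ is large enough. We will move $\M$ slightly so that it becomes exactly flat at small scales.

Apply Lemma~\ref{lem:patch} with $R=\epsilon\tau/(20\lambda)$. Let $\pi_U$ be the orthogonal projection onto the affine tangent plane at some point of $U$, and set
$$h(x):=\sum_U\psi_U(x)^2\,(\pi_U(x)-x).$$
By \eqref{eq:reach}, the map $\pi_U(x)-x$ has norm at most $R^2/(2\tau)$ and Lipschitz constant at most $3R/(2\tau)$ on $U$. By Cauchy-Schwarz, $\sum_U|\psi_U(x)^2-\psi_U(y)^2|\le2\lambda\|x-y\|/R$. Splitting each difference as in the proof of \eqref{eq:product}, we find that $h$ has Lipschitz constant at most $2\lambda R/\tau=\epsilon/10$.

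Extend $h$ to $\R^N$ with the same constant by Kirszbraun's theorem \cite{Kir}, and put $\Theta(y):=y+h(y)$. Then $\Theta$ changes every distance in $\R^N$ by a factor within $1\pm\epsilon/10$. Also $\beta_k(\Theta\M)\le\beta:=\min\{1,2(\beta_k(\M)+\epsilon)\}$.

Let $r_0:=R/(42p)$. The preimage in $\M$ of a ball of radius $r_0$ has diameter less than $R/(14p)$, so it meets at most $p$ patches. Its image therefore lies in the affine span of $p$ tangent planes. In view of \eqref{eq:net}, Theorem~\ref{thm:tech} applies to $\Theta\M$ with $k+p(d+1)$ in place of $k$. Apply it with error $\epsilon/10$, and compose the resulting map with $\Theta$. Since $d\le L$, this proves \eqref{eq:tradeoff}.

In both cases, the choice $k=\kappa_s(\M,\epsilon)$ gives the upper bound in \eqref{eq:char}.

\subsection{The Lower Bound}

We combine a rank argument (cf.\ \cite{Alon}) with the maximal volume principle (cf.\ \cite{GT}).

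\begin{Lemma}\label{lem:rank}
Let $m\geq m_s(\M,\epsilon)$, $x\in\M$ and $y_1,\dots,y_{2m}\in\M\cap B(x,r)$. Suppose that each $v_i:=y_i-x$ is at distance at least $\delta>0$ from the span of the others. Then $(\delta/r)^s\le12\epsilon\sqrt m$.
\end{Lemma}

\begin{proof}
Let $f$ be an embedding of the relevant kind into $\R^m$, and put $w_i:=f(y_i)-f(x)$. The basis $(u_i)$ dual to $(v_i)$ in their span has $\|u_i\|\le1/\delta$.

Suppose that $s=1$. By polarization, the vector $f(x+ru_i/\|u_i\|)-f(x)$ has inner product with $w_j$ within $3\epsilon r^2$ of $r\langle u_i,v_j\rangle/\|u_i\|$. Hence the identity matrix of order $2m$ is entrywise within $3\epsilon r/\delta$ of a matrix of rank at most $m$. The Frobenius distance between the two is at least $\sqrt m$, so $\sqrt m\le6m\epsilon r/\delta$.

Suppose that $s=2$. The Gram matrix $G$ of the $v_i$ is entrywise within $3\epsilon r^2$ of the Gram matrix $G'$ of the $w_i$, which has rank at most $m$. Since $\tr G^{-1}=\sum\|u_i\|^2\le2m/\delta^2$, the $m$ smallest eigenvalues of $G$ have harmonic mean at least $\delta^2/2$. Their quadratic mean is at least as large. By the Eckart-Young theorem, $\sqrt m\,\delta^2/2\le\|G-G'\|_F\le6m\epsilon r^2$.
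\end{proof}

Let $m=m_s(\M,\epsilon)$. In a given ball choose $y_1,\dots,y_{2m}$ to maximize the volume of the parallelepiped spanned by the $v_i$. If this volume is zero, $\M\cap B(x,r)$ lies in a $(2m-1)$-plane through $x$. Otherwise take the $v_i$ that is closest to the span of the others. By maximality, no vector $y-x$ with $y\in\M\cap B(x,r)$ is farther from that span. Lemma~\ref{lem:rank} now gives $\beta_{2m-1}(\M)^s\le\epsilon\sqrt{144m}$, and so $\kappa_s(\M,\epsilon)\le144m$. \qed

\section{The Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

The example consists of many thin rods. Along each rod one orthonormal frame fades out while another fades in. An accurate embedding cannot twist a rod much, and this ties together the frames at its two ends.

\subsection{The Construction}

Let $b\le k^2$ be a power of two, to be chosen below, and put $\ell:=\lceil\ln(kb)\rceil$. Let $\mathcal H$ be an indexed family of maps $h:\{1,\dots,k\}\to\{1,\dots,b\}$ whose values are uniform and $\ell$-wise independent when $h$ is drawn uniformly. Polynomials of degree less than $\ell$ over a field of characteristic two give such a family with $\ln|\mathcal H|\le C\ln^2k$. Let $S_h:\R^k\to\R^{kb}$ be the isometry $e_i\mapsto e_{(i,h(i))}$. Choose unit vectors $a_h\in\R^{d_0}$, with $d_0\le C\ln^2k$, whose pairwise inner products are at most $1/2$.

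Put $\beta:=1/k$. For $h,h'\in\mathcal H$ and $t=0,\dots,k$, the set $\M$ contains the {\bf base point}
$$o_t:=\left(\tfrac{k-t}{k}a_h,\ \tfrac tka_{h'},\ 0\right)\in\R^{d_0}\oplus\R^{d_0}\oplus\R^{kb}.$$
It also contains the points $o_t+\beta\frac{k-t}kS_he_i$ and $o_t+\beta\frac tkS_{h'}e_i$ for $1\le i\le k$. The points with $t=0$ depend only on $h$, and those with $t=k$ only on $h'$. Distinct points are at least $c/k^2$ apart, so $\ln(n\Delta)\le C\ln^2k$.

Consider a ball of radius $r$ whose center lies on the rod $(h,h')$. The span of $\R^{d_0}\oplus\R^{d_0}$ and the ranges of $S_h$ and $S_{h'}$ has dimension at most $3k$, and it contains the center. For $\tilde h\ne h$ and $\alpha,\tilde\alpha\ge0$ we have $\|\tilde\alpha a_{\tilde h}-\alpha a_h\|\ge\tilde\alpha/2$. So a point of the ball that is displaced along $S_{\tilde h}e_i$, with first label $\tilde h\neq h$, is displaced by at most $2\beta r$. The same holds for the second label. Thus $\beta_{3k}(\M)\le2/k$, and the stated bounds on $\kappa_s$ follow.

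Let $f$ be an embedding into $\R^m$ with error $\epsilon$. Suppose that $x,x',y,y'$ have mutual distances at most $\delta$, and that \eqref{eq:emb} holds for each pair of them. By polarization,
\begin{equation}\label{eq:four}
\big|\langle f(x)-f(x'),f(y)-f(y')\rangle-\langle x-x',y-y'\rangle\big|\le2\epsilon\delta^2 .
\end{equation}
On the rod $(h,h')$ define $m\times k$ matrices $X_t$ for $t<k$, and $Y_t$ for $t>0$, by
$$X_te_i:=\frac{f\big(o_t+\beta\frac{k-t}kS_he_i\big)-f(o_t)}{\beta(k-t)/k},\qquad Y_te_i:=\frac{f\big(o_t+\beta\frac tkS_{h'}e_i\big)-f(o_t)}{\beta t/k}.$$
Put $A(t,t'):=X_t^TY_{t'}-S_h^TS_{h'}$ and $A:=A(0,k)$.

Now draw $h$ and $h'$ independently. The matrix $X_0$ depends only on $h$, the matrix $Y_k$ depends only on $h'$, and $\E S_hS_h^T=I/b$. Therefore
\begin{equation}\label{eq:B}
\bar A:=b^2\,\E\big[S_hAS_{h'}^T\big]=M-I\qquad\text{with }\operatorname{rank}M\le m .
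\end{equation}
The $((i,a),(i',a'))$ entry of $\bar A$ is the expectation of $A_{ii'}$ given $h(i)=a$ and $h'(i')=a'$. In each of the two cases below we choose $b$ so that $m\le kb/2$ is impossible.

\subsection{Ordinary Embeddings}

Let $\epsilon=\gamma\beta^2$. The points at positions $t$ and $t'$ of one rod have mutual distances at most $2(|t-t'|+1)/k$. By \eqref{eq:four},
\begin{equation}\label{eq:entries}
|A(t,t')_{ii'}|\le\frac{8\gamma(|t-t'|+1)^2}{(k-t)\,t'} .
\end{equation}
In particular, the entries of $A$ and $\bar A$ are at most $32\gamma$ in absolute value. The same estimate for $X_t^TX_{t'}$ and $Y_t^TY_{t'}$ gives
$$\|X_{t+1}-X_t\|_F^2\le\frac{80\gamma k}{(k-t-1)^2},\qquad\|Y_{t+1}-Y_t\|_F^2\le\frac{80\gamma k}{t^2}.$$
We also have the identity
$$A=\sum_{t=0}^{k-1}A(t,t+1)-\sum_{t=1}^{k-1}A(t,t)-\sum_{0\le t<t'\le k-1}(X_{t+1}-X_t)^T(Y_{t'+1}-Y_{t'}),$$
which is checked by summing the last term over $t$ first. By \eqref{eq:entries}, the first two sums have entries of size at most $C\gamma k^{-1}\ln k$, and hence nuclear norm at most $C\gamma\sqrt k\ln k$. For the third sum we use $\|X^TY\|_*\le\|X\|_F\|Y\|_F$. This gives
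\begin{equation}\label{eq:nuclear}
\|A\|_*\le C\gamma k\ln^2k .
\end{equation}

Suppose that $m\le kb/2$, and let $Q$ be the orthogonal projection onto $\ker M$. By \eqref{eq:B}, $|\tr(\bar AQ)|=\tr Q\ge kb/2$. Write $Q=Q_0+Q_1$, where $Q_0$ keeps the entries of absolute value at most $b^{-1/2}$. The rows of $Q$ have norm at most $1$, so the rows of $Q_1$ have $\ell^1$-norm at most $\sqrt b$. As $Q_1$ is symmetric, it follows that
$$|\tr(\bar AQ_1)|\le32\gamma kb^{3/2},\qquad\|Q_0\|\le2\sqrt b .$$
We claim that
\begin{equation}\label{eq:sub}
\E\|S_h^TQ_0S_{h'}\|\le C\ell/\sqrt b .
\end{equation}

First let all values of $h$ and $h'$ be independent, and put $T:=S_h^TQ_0$. The matrix $T^TT$ is a sum of independent positive semidefinite terms of norm at most $1$, with mean $Q_0^2/b\preceq4I$. Its diagonal is a sum of such terms of norm at most $1/b$, and its mean has norm at most $1/b$. Let $\rho$ be the largest squared column norm of $T$. By Theorem~\ref{thm:chernoff}, the $L^\ell$-norms of $\|T\|^2$ and $\rho$ are at most $C\ell$ and $C\ell/b$.

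Given $h$, the matrix $TS_{h'}S_{h'}^TT^T$ is a sum of independent positive semidefinite terms of norm at most $\rho$, with mean $TT^T/b$. A second application of Theorem~\ref{thm:chernoff} gives
$$\E\tr\big(TS_{h'}S_{h'}^TT^T\big)^\ell\le k\,(C\ell^2/b)^\ell .$$
Each term in the expansion of this trace involves at most $\ell$ values of $h$ and at most $\ell$ values of $h'$. The bound therefore also holds for $h,h'$ drawn from $\mathcal H$. Taking $2\ell$-th roots proves \eqref{eq:sub}.

By \eqref{eq:B}, \eqref{eq:nuclear} and \eqref{eq:sub},
$$|\tr(\bar AQ_0)|\le b^2\,\E\big[\|A\|_*\,\|S_h^TQ_0S_{h'}\|\big]\le C\gamma kb^{3/2}\ln^3k .$$
Hence $kb/2\le C\gamma kb^{3/2}\ln^3k$, that is, $b\ge c/(\gamma^2\ln^6k)$. Choose for $b$ the largest power of two strictly below this threshold. Then $m>kb/2$, which is the bound claimed for $\M_2:=\M$.

\subsection{Terminal Embeddings}

Now let $f$ be a terminal embedding with $\epsilon=\gamma\beta$, and put $t=k/2$. Applying \eqref{eq:four} at a single position of the rod shows that $\|A(t,t)\|_F\le C\gamma$. It also shows that $X_0$, $X_t$, $Y_t$ and $Y_k$ have operator norm at most $1+C\gamma$.

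The vector $u:=f(o_0+S_he_i)-f(o_0)$ has norm at most $1+\epsilon$. By \eqref{eq:four}, its inner products with $X_0e_i$ and $X_te_i$ are at least $1-C\gamma$. Both columns are therefore within $C\sqrt\gamma$ of $u$. So $\|X_0-X_t\|_F^2\le C\gamma k$, and likewise $\|Y_k-Y_t\|_F^2\le C\gamma k$. Since
$$A=A(t,t)+(X_0-X_t)^TY_k+X_t^T(Y_k-Y_t),$$
we get $\|A\|_F^2\le C\gamma k$. If $m\le kb/2$, then \eqref{eq:B} and Jensen's inequality give
$$kb/2\le\|\bar A\|_F^2\le b^2\,\E\|A\|_F^2\le C\gamma kb^2 .$$
This means that $b\ge c/\gamma$. Choosing the largest power of two strictly below $c/\gamma$ proves the bound claimed for $\M_1:=\M$. \qed

\section{Computing the Embeddings}\label{sec:alg}

We finish with the proof of Theorem~\ref{thm:alg}. The algorithm has three stages.

\medskip\noindent{\bf Fitting planes.} The set $\M$ has at most $n^2$ distinct balls, and we may take each radius $r$ to be the largest distance from the center $x$ within the ball. For each ball and each $k\le n$, select $k+1$ of the vectors $y-x$ greedily, always taking the one farthest from the span of those already chosen. Their volume is at least $1/(k+1)!$ times the maximum \cite{CM}. If it is zero, we have found a $k$-plane that contains the ball.

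Otherwise, exchange one vector at a time for as long as some exchange at least doubles the volume. This stops after at most $\log_2(k+1)!$ exchanges. Let $\delta$ be the least distance of a selected vector from the span of the others. That span, translated to $x$, is within $2\delta$ of the whole ball.

Let $\hat\beta_k$ be the largest relative error of the planes found in this way. If $k=2m_s(\M,\epsilon)-1\le n$, then $\hat\beta_k^{\,s}\le48\epsilon\sqrt{m_s(\M,\epsilon)}$ by Lemma~\ref{lem:rank}. In any case $\hat\beta_n=0$. The $k$ that minimizes $k(1+\hat\beta_k^{\,s}/\epsilon)^2$ therefore gives a value of at most $Cm_s(\M,\epsilon)^2$.

\medskip\noindent{\bf Embedding the data.} If the resulting dimension bound exceeds $n$, use an exact embedding into $\R^n$: the projection onto the affine span of $\M$, together with the distance from that span. Otherwise carry out Section~\ref{sec:construct} with the planes just found, drawing $\Phi$ at random.

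The spaces $H_U$ need not be formed. The planes are spanned by points of $\M$, so it suffices to know, for each patch $U$, the Gram matrix of the at most $n^2$ vectors $Z_U(z)x$ with $z\in U$ and $x\in\M$. By \eqref{eq:Z}, this matrix is obtained from those of the parents by Gram-Schmidt orthogonalization. The same computation yields the coordinates of $g$. There are at most $n(J+1)$ patches, so the total work is polynomial.

\medskip\noindent{\bf Embedding a query.} For $s=1$ and $y\notin\M$, find a vector $u'$ in the unit ball that satisfies the $2n$ linear inequalities \eqref{eq:query}.

\medskip
For a general metric space, first use semidefinite programming to find a Euclidean set $\M$ whose squared distances agree with the given ones up to relative error $1.1\epsilon$. This set embeds into $\R^k$ with error at most $3\epsilon$. By Lemma~\ref{lem:rank}, the first stage then finds planes of dimension less than $2k$ with $\hat\beta^{\,2}\le C\epsilon\sqrt k$. Running the second stage with error $\epsilon/2$ gives dimension $L^Ck^2$ and total error at most $2\epsilon$. \qed

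\end{document}
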